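# A Sum Rule That Obstructs Bicycle-Like Self-Stability of Conservative Knife-Edge Unicycles

Claude

*Autonomous unpublished manuscript*

**Abstract**—The straight rolling of a one-wheeled vehicle with an arbitrary internal mechanism is investigated. A knife-edge wheel, level ground, balanced spinning parts, and rolling without slip or contact torque are assumed. For conservative vehicles with holonomic joints, a sum rule is derived that links the characteristic roots to the nonlinear drift of the yaw rate. It follows that a nondegenerate straight rolling is Lyapunov unstable as soon as one root lies off the imaginary axis, even to its left. Such a motion therefore cannot be self-stable in the manner of a bicycle. Damped and controlled vehicles are also analyzed. No Lipschitz feedback stabilizes straight rolling exponentially. On the other hand, a slightly skewed vehicle with a passive damper is shown to recover from all small disturbances above a critical speed, typically along an asymptotically Archimedean spiral of explicit spacing.

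**Index Terms**—Unicycle, nonholonomic dynamics, self-stability, Lyapunov instability, feedback control.

## I. Introduction

One-wheeled vehicles are compact and agile, but they must be balanced continuously. A moving bicycle can do this by itself: when pushed sideways, it wobbles and then runs straight again. It is natural to ask whether a clever mechanical design could give a unicycle the same ability.

Many mechanisms have been mounted on a single wheel, including flywheels [1], [2], lateral pendulums [3] and gyroscopes [4]. Vizi, Orosz, Takács and Stépán [5] introduced a model simple enough for closed-form analysis, in which a point mass slides along the axle; a drive was added in [6]. Above a critical speed, the characteristic roots of the uncontrolled model in [5] are purely imaginary, so its linearized wobble neither grows nor decays.

Bicycles do better. Since nonholonomic systems need not be Hamiltonian, their oscillations may decay while energy is conserved [7]. For the conservative bicycle with knife-edge wheels this happens in a range of speeds [8], even without gyroscopic or caster effects [9]. The one-wheeled counterpart is Carvallo's monocycle [10], whose classical and generalized forms were studied by Coleman and Papadopoulos [11]. Nonlinear stability of such systems is usually inferred from the linearization by the Lyapunov–Malkin theorem [3], [12]. This requires the zero roots to belong to a family of exact steady states, which can fail for a unicycle.

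In this study, we treat all conservative mechanisms with holonomic joints and balanced spinning parts, carried by one knife-edge wheel that rolls ideally on level ground. Consider a nondegenerate straight rolling with nonzero characteristic roots $\lambda_j$. We show that either a quadratic term makes it unstable, or the yaw rate $\omega$ of slow turns obeys

$$\dot\omega=\tau\omega^3+O(\omega^4),\qquad \tau=-\sum_j\frac1{\lambda_j}.$$

Each decaying mode contributes a positive amount to $\tau$. Hence *the designs that look self-stable at the linear level are unstable* (Theorem 1). To our knowledge, this sum rule and its consequence are new. The step from a formal expansion to a true escaping motion follows Kuznetsov [13] and Kozlov and Furta [14]. We then give a stability criterion for damped and controlled vehicles (Theorem 2) and use it to construct a passive unicycle that does recover.

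Section II introduces the notation on the monocycle. Section III treats the general conservative unicycle, Section IV discusses damping and control, and Section V concludes. Technical proofs are in the appendices.

## II. Dynamics of the Monocycle

### A. Governing equations

As in [5], let $\psi,\vartheta,\varphi$ be the yaw, tilt and pitch angles of a wheel of radius $R$, with $|\vartheta|<\pi/2$. The frame $\mathrm F_1$ has its origin at the contact point P, with $\mathbf e_x$ along the track and $\mathbf e_z$ vertical. Tilting it by $\vartheta$ about $\mathbf e_x$ gives the frame $\mathrm F_2$. Spatial vectors are resolved in $\mathrm F_1$, and dots act on their components.

With the position of P written as a complex number $p$, rolling means

$$\dot p=v\,\mathrm e^{\mathrm i\psi},\qquad v:=R\dot\varphi,\qquad \omega:=\dot\psi. \tag{1}$$

Let $M$ be the total mass, and let $\mathbf d=(\xi,\eta,h)$ point from P to the center of gravity C of the whole vehicle. The velocity of C is

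$$\mathbf w=(v+\dot\xi-\omega\eta,\ \ \dot\eta+\omega\xi,\ \ \dot h). \tag{2}$$

The contact force $\mathbf F$ and the angular momentum $\mathbf H$ about C satisfy

$$\mathbf F=M(\dot{\mathbf w}+\omega\mathbf e_z\times\mathbf w+g\mathbf e_z),\qquad
\dot{\mathbf H}+\omega\mathbf e_z\times\mathbf H+\mathbf d\times\mathbf F=\mathbf 0. \tag{3}$$

These equations hold whatever the wheel carries. The monocycle carries one rigid frame, freely hinged on the axle with pitch angle $\beta$. Both bodies are symmetric about the wheel plane.

### B. Steady state motions

As in [5], stability refers to the essential dynamics, from which $p,\psi,\varphi$ are omitted. A *straight rolling* is an equilibrium of the essential dynamics with $\omega=0$ and $v=v_*\ne0$. For every vehicle, (3) then gives

$$\mathbf F_*=Mg\mathbf e_z,\qquad \xi_*=\eta_*=0. \tag{4}$$

For the upright monocycle, take $v_*>0$ and write $h$ for the steady height, with $0<h<R$. Let $I_1$ and $I_3$ be the total moments of inertia about the track and about the vertical through P. Let $D=-\int xz\,\mathrm dm$ be the product of inertia, and $S>0$ the spin angular momentum of the wheel. To first order,

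$$\eta=-h\vartheta,\qquad H_1=(I_1-Mh^2)\dot\vartheta+D\omega,\qquad H_3=D\dot\vartheta+I_3\omega+S\vartheta .$$

### C. Stability of the steady state motions

The first and third moment equations in (3) linearize to

$$I_1\ddot\vartheta+D\dot\omega-(S+Mhv_*)\omega-Mgh\vartheta=0,\qquad
D\ddot\vartheta+I_3\dot\omega+S\dot\vartheta=0. \tag{5}$$

By symmetry, the frame swings independently according to $I_\beta\ddot\beta+Mg(R-h)\beta=0$, with an effective inertia $I_\beta>0$. The characteristic equation of (5) is $\lambda\Delta_{\rm m}(\lambda)=0$, where

$$\Delta_{\rm m}(\lambda)=(I_1I_3-D^2)\lambda^2+Mhv_*D\,\lambda+S(S+Mhv_*)-MghI_3. \tag{6}$$

Above the critical speed we have $\Delta_{\rm m}(0)>0$, so the wobble decays if $D>0$. No novelty is claimed for this linear effect; cf. [11].

The following heuristic, made rigorous in Section III, shows what (5) misses. In a slow turn, (5) gives $H_3\approx-\Delta_{\rm m}(0)\,\omega/(Mgh)$. The second moment equation in (3) shifts C forward by $\xi\approx D\omega^2/(Mg)$. The lateral force $Mv_*\omega$ then produces the yaw moment $\dot H_3\approx-v_*D\omega^3/g$. Hence

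$$\dot\omega\approx\frac{Mhv_*D}{\Delta_{\rm m}(0)}\,\omega^3 .$$

The coefficient that damps the wobble also tightens the turn.

## III. Modeling the General Unicycle

### A. Governing equations

A *conservative unicycle* is a vehicle with the following properties.

- **(A1)** It consists of finitely many rigid bodies and particles connected by internal joints. One body is an axisymmetric wheel whose sharp rim rolls without slipping on a horizontal plane. Gravity and the force at P are the only external loads.
- **(A2)** The joints are ideal, holonomic and time independent. The configuration relative to $\mathrm F_2$ is given by $\varphi$, shape coordinates $\mathbf s\in\mathbb R^{n-1}$, and possibly rotor angles $\boldsymbol\theta$. The spinning parts are balanced, meaning that $\mathbf d$, $\mathbf H$ and the kinetic energy do not depend on the angles $\varphi,\boldsymbol\theta$. The kinetic energy is positive definite.
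- **(A3)** The internal applied forces have a potential $U(\mathbf s)$.

All functions are $C^\infty$. Linkages, springs, gears and gimballed gyroscopes are allowed, and no mirror symmetry is required. We write $\mathbf q=(\vartheta,\mathbf s)\in\mathbb R^n$, so that $\mathbf d=\mathbf d(\mathbf q)$. The essential dynamics is $\dot{\mathbf x}=f(\mathbf x)$ with $\mathbf x=(\mathbf q,\dot{\mathbf q},\omega,v,\dot{\boldsymbol\theta})$.

A single force is perpendicular to its own moment, so (3) gives the exact relation

$$(\dot{\mathbf H}+\omega\mathbf e_z\times\mathbf H)\cdot(\dot{\mathbf w}+\omega\mathbf e_z\times\mathbf w+g\mathbf e_z)=0 .$$

Here $\dot{\mathbf H}$, $\dot{\mathbf w}$ and $\dot\eta$ are $O(|\dot{\mathbf x}|)$. Expanding the product and using (2), we obtain, locally uniformly in $\mathbf x$,

$$g\dot H_3+\omega^2w_1H_1+\omega^3\xi H_2=O\big(|\omega||\dot{\mathbf x}|+|\dot{\mathbf x}|^2\big). \tag{7}$$

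This holds for any internal forces, including those of dampers and actuators.

### B. Steady states

Let $\mathbf x_*$ be a straight rolling, and measure $\mathbf q$ from its steady value. The energy and the rotor momenta are conserved. Appendix A shows that their level set $\Sigma$ through $\mathbf x_*$ has local coordinates $(\mathbf q,\dot{\mathbf q},\omega)$, and that the linearized equations on $\Sigma$ are

$$\begin{aligned}
&\mathbf N\ddot{\mathbf q}+\mathbf G\dot{\mathbf q}+\mathbf K\mathbf q+\mathbf b\dot\omega+(Mv_*\mathbf a-\mathbf c)\,\omega=\mathbf 0,\\
&\tilde H_3=J\omega+\mathbf b^{\mathsf T}\dot{\mathbf q}+\mathbf c^{\mathsf T}\mathbf q=\text{const}.
\end{aligned}\tag{8}$$

Tildes denote first-order perturbations, and $\mathbf a=\nabla\eta(\mathbf 0)$. The matrices $\mathbf N,\mathbf K$ are symmetric, $\mathbf G$ is skew-symmetric, and the mass matrix formed by $\mathbf N,\mathbf b,J$ is positive definite.

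Changing $\vartheta$ rotates the whole vehicle rigidly about the track. With $\mathbf e=(1,0,\dots,0)^{\mathsf T}$, Appendix A deduces from this that

$$\mathbf K\mathbf e=Mg\,\mathbf a,\qquad \tilde H_1\big|_{\dot{\mathbf q}=\mathbf 0}=\mathbf e^{\mathsf T}\mathbf G\mathbf q+\mathbf e^{\mathsf T}\mathbf b\,\omega. \tag{9}$$

The characteristic equation of (8) is $\lambda\Delta(\lambda)=0$, where

$$\Delta(\lambda)=\det\begin{bmatrix}\mathbf W(\lambda)&\lambda\mathbf b-\mathbf c+Mv_*\mathbf a\\(\lambda\mathbf b+\mathbf c)^{\mathsf T}&J\end{bmatrix},\qquad \mathbf W=\lambda^2\mathbf N+\lambda\mathbf G+\mathbf K .$$

Let $\lambda_1,\dots,\lambda_{2n}$ be the roots of $\Delta$. We call $\mathbf x_*$ *nondegenerate* if

$$\Delta(0)\neq0,\qquad\det\mathbf K\ne0 .$$

The first condition excludes the critical speeds at which a root passes through zero. The second excludes statically neutral mechanisms.

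In the nondegenerate case, zero is a simple root of (8). By (9), its eigenvector $\boldsymbol\zeta$ is the infinitesimal turn

$$\omega=1,\qquad\dot{\mathbf q}=\mathbf 0,\qquad\mathbf q=\mathbf K^{-1}\mathbf c-\frac{v_*}{g}\mathbf e .$$

Since $\mathbf e^{\mathsf T}\mathbf G\mathbf e=0$, the derivatives of $H_1$ and $H_3$ along $\boldsymbol\zeta$ are

$$H_1'=\mathbf e^{\mathsf T}\mathbf b+\mathbf e^{\mathsf T}\mathbf G\mathbf K^{-1}\mathbf c,\qquad
H_3'=J+\mathbf c^{\mathsf T}\mathbf K^{-1}\mathbf c-\frac{v_*}{g}\mathbf c^{\mathsf T}\mathbf e. \tag{10}$$

### C. Stability of steady states

#### 1) Sum rule

Near $\lambda=0$, the Schur complement gives $\Delta=\chi\det\mathbf W$, where

$$\chi(\lambda)=J+(\mathbf c+\lambda\mathbf b)^{\mathsf T}\mathbf W^{-1}(\mathbf c-\lambda\mathbf b)-Mv_*(\mathbf c+\lambda\mathbf b)^{\mathsf T}\mathbf W^{-1}\mathbf a .$$

Because $\mathbf W(-\lambda)=\mathbf W(\lambda)^{\mathsf T}$, both $\det\mathbf W$ and the middle term of $\chi$ are even in $\lambda$. In the last term, (9) gives

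$$Mg\,\mathbf W^{-1}\mathbf a=\mathbf e-\lambda\mathbf K^{-1}\mathbf G\mathbf e+O(\lambda^2).$$

Using $-\mathbf c^{\mathsf T}\mathbf K^{-1}\mathbf G\mathbf e=\mathbf e^{\mathsf T}\mathbf G\mathbf K^{-1}\mathbf c$ and comparing with (10), we find

$$\Delta(\lambda)=\Big(H_3'-\frac{v_*}{g}H_1'\,\lambda\Big)\det\mathbf K+O(\lambda^2).$$

Thus $H_3'\ne0$, and the logarithmic derivative of $\Delta$ at zero yields the sum rule

$$\boxed{\ \tau:=-\frac{v_*H_1'}{gH_3'}=-\sum_{j=1}^{2n}\frac1{\lambda_j}\ } \tag{11}$$

#### 2) Spiral motions

Suppose that a motion tends to a straight rolling of speed $v_*$, with $\omega\ne0$ and

$$\dot\omega=(\tau+o(1))\,\omega^3,\qquad\dot v=O(\omega^3). \tag{12}$$

The limit is taken as $t\to+\infty$ if $\tau<0$ and as $t\to-\infty$ if $\tau>0$. We call this a *spiral motion*, for the following reason.

Integrating (12) gives $|\omega|\sim|2\tau t|^{-1/2}$, so $|\psi|\to\infty$. The turning radius $\rho=v/\omega$ satisfies

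$$\frac{\mathrm d\rho}{\mathrm d\psi}=\frac{\dot v}{\omega^2}-\frac{v\dot\omega}{\omega^3}\to-v_*\tau .$$

Integrating $\mathrm dp/\mathrm d\psi=\rho\,\mathrm e^{\mathrm i\psi}$ by parts then gives

$$p=\mathrm iv_*\tau\,\psi\,\mathrm e^{\mathrm i\psi}+o(|\psi|),\qquad p(\psi+2\pi)-p(\psi)=2\pi\mathrm i\,v_*\tau\,\mathrm e^{\mathrm i\psi}+o(1).$$

That is, the track is asymptotically an Archimedean spiral whose turns are $2\pi|v_*\tau|$ apart.

#### 3) Straight rolling

Combining (7) and (11) leads to the main result, which is proven in Appendix B.

**Theorem 1.** *Let $\mathbf x_*$ be a nondegenerate straight rolling of a vehicle satisfying (A1)–(A3).*

*(a) If any characteristic root has nonzero real part, of either sign, then $\mathbf x_*$ is Lyapunov unstable.*

*(b) If $H_1(\mathbf x_*)\ne0$, then $\mathbf x_*$ is unstable whatever the roots are.*

*(c) If $H_1(\mathbf x_*)=0$ and $\tau=-\sum_j\lambda_j^{-1}\ne0$, then a left-turning and a right-turning spiral motion (12) exist. They emerge from $\mathbf x_*$ if $\tau>0$ and approach it if $\tau<0$.*

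*All three statements hold within $\Sigma$, that is, at fixed energy and rotor momenta.*

For a Hamiltonian system, (a) would follow from the symmetry $\lambda\mapsto-\lambda$ of the spectrum. Here that symmetry may fail, as (6) shows, and the instability is supplied by the nonlinear terms.

As an example, take the wheel of [5], a uniform disc of 10 kg with $R=0.3$ m. Let the frame consist of two 2.5 kg masses, at $(x,z)=(0.1,\,0.1)$ m and $(-0.1,\,0.3)$ m from P. At $v_*=2$ m/s, (6) has the roots $(-0.53\pm7.67\,\mathrm i)\ \mathrm s^{-1}$, so the linearized wobble halves every 1.3 s. Nevertheless, $\tau\approx0.018$ s, and straight rolling is unstable. The escaping spirals have an asymptotic spacing of 23 cm.

For the model of [5] itself, with wheel mass $m$ and a free sliding mass, we have $\mathbf b=\mathbf 0$, $\mathbf G=\mathbf 0$, $\mathbf c=S\mathbf e$ and $\mathbf e^{\mathsf T}\mathbf K^{-1}\mathbf e=0$. Then

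$$H_3'=\frac{mR^2}{4}\Big(1-\frac{2v_*^2}{gR}\Big),$$

which recovers the mass-independent critical speed found there. That model has $\tau=0$, and Theorem 1 does not decide its stability above this speed. The theorem does show that no nondegenerate modification within (A1)–(A3) can move its roots to the left and leave it stable.

## IV. Damping and Control of the Unicycle

We now drop (A3) and allow internal dampers and actuators. The smooth system $\dot{\mathbf x}=f(\mathbf x,\mathbf u)$ may contain further internal states. We only require (A1), and that $\mathbf d$, $\mathbf w$ and $\mathbf H$ be smooth functions of $\mathbf x$, so that (7) holds. The row vector $\nabla H_3$ is nonzero, because adding a rigid yaw rotation changes $H_3$.

### A. Controllability

Let $\mathbf A,\mathbf B$ be the state and input matrices at a straight rolling $(\mathbf x_*,\mathbf u_*)$. By (7),

$$\dot H_3=O\big(|\mathbf x-\mathbf x_*|^2+|\mathbf u-\mathbf u_*|^2\big). \tag{13}$$

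Hence $\nabla H_3\,\mathbf A=\mathbf 0$ and $\nabla H_3\,\mathbf B=\mathbf 0$ at $\mathbf x_*$. The uncontrollable combination of yaw rate and tilt found in [5] is an instance of this, and no additional internal actuator removes the uncontrollable mode.

**Proposition 1.** *For every such vehicle, and for static or dynamic controllers:*

*(a) No feedback with $|\mathbf u-\mathbf u_*|\le C|\mathbf x-\mathbf x_*|$, even a time-varying one, makes $\mathbf x_*$ locally exponentially stable.*

*(b) If $\psi$ is included in the state, with or without position errors, then no continuous time-invariant feedback makes straight rolling at a prescribed heading an asymptotically stable equilibrium.*

*Proof.* (a) Suppose $|\mathbf x(t)-\mathbf x_*|\le C\mathrm e^{-\alpha t}|\mathbf x(0)-\mathbf x_*|$ with $\alpha>0$. Integrating (13) gives $H_3(\mathbf x(0))-H_3(\mathbf x_*)=O(|\mathbf x(0)-\mathbf x_*|^2)$ for all nearby initial states. This contradicts $\nabla H_3\neq\mathbf 0$.

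(b) Now $\omega$ is a component of the closed-loop vector field $f$, so (7) gives $|\nabla H_3\,f|\le C|f|^2$. Choose $\mathbf z$ with $\nabla H_3(\mathbf x_*)\mathbf z\ne0$. Then $f(\mathbf x)=\varepsilon\mathbf z$ has no solution in a fixed neighborhood of $\mathbf x_*$ for small $\varepsilon>0$. This violates Brockett's condition that a continuous vector field map every neighborhood of an asymptotically stable equilibrium onto a neighborhood of zero [15, Thm. 11.1]. ∎

### B. Stabilization

Slower convergence is possible when the heading is left free. Consider a passive or closed-loop smooth system $\dot{\mathbf x}=f(\mathbf x)$ whose state contains neither heading nor position. Assume the following near a straight rolling $\mathbf x_*$.

- **(B1)** There are $\ell\ge0$ smooth functions $\mathbf E=(E_1,\dots,E_\ell)$ with $\dot{\mathbf E}=O(|\dot{\mathbf x}|^2)$. The gradients of $H_3,E_1,\dots,E_\ell$ are independent at $\mathbf x_*$.
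- **(B2)** Zero is a characteristic root of multiplicity $\ell+1$, and all other roots have negative real parts.

In the examples below, $\mathbf E$ is the energy for the passive vehicle and is absent under speed control. The gradients in (B1) are left null vectors, so the zero root is semisimple. There is therefore a null vector $\boldsymbol\zeta$, unique up to scale, with $\nabla\mathbf E\,\boldsymbol\zeta=\mathbf 0$, and it satisfies $\nabla H_3\,\boldsymbol\zeta\neq0$.

- **(B3)** The yaw rate of $\boldsymbol\zeta$ is nonzero, and is normalized to 1. Moreover, $H_1=0$ on every straight rolling near $\mathbf x_*$.

The last condition holds, for example, if only the wheel spins during straight rolling. Set $H_j'=\nabla H_j\,\boldsymbol\zeta$ and $\tau=-v_*H_1'/(gH_3')$ as before. Appendix C proves the following.

**Theorem 2.** *Assume (B1)–(B3).*

*(a) If $\tau>0$, then $\mathbf x_*$ is unstable.*

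*(b) If $\tau<0$, then $\mathbf x_*$ is Lyapunov stable, and every nearby motion converges to a straight rolling, which is $\mathbf x_*$ itself if $\ell=0$. For initial states off a $C^1$ hypersurface, the motion is a spiral motion (12), with $v_*$ and $\tau$ evaluated at its limit.*

Adding dashpots on the rates $\dot{\mathbf s}$ of a nondegenerate conservative unicycle changes neither $\boldsymbol\zeta$ nor $\tau$. By (11), case (b) can then occur only if the vehicle is *linearly unstable without its dashpots*.

#### 1) Passive damper

Let the frame of the monocycle contain a homogeneous ball, centered in the wheel plane, with moment of inertia $I_{\rm b}$. It is coupled to the frame by a viscous torque with coefficient $\kappa>0$. Its mass is included in the parameters of Section II, but its rotational inertia is not.

**Corollary 1.** *Let $0<h<R$, $v_*>0$ and $S(S+Mhv_*)>Mgh(I_3+I_{\rm b})$. For all sufficiently small $|D|$, conditions (B1)–(B3) hold with*

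$$\tau=\frac{Mhv_*D}{S(S+Mhv_*)-Mgh(I_3+I_{\rm b})}. \tag{14}$$

*Hence, for small $D<0$, straight rolling is stable and every sufficiently small disturbance leads back to a straight rolling. For small $D>0$, it is unstable.*

The proof is in Appendix D. In both cases every nonzero root lies in the left half-plane, so the usual linear test does not distinguish them.

#### 2) Feedback

**Corollary 2.** *Suppose that $H_1(\mathbf x_*)=0$ and that $(\mathbf A,\mathbf B)$ is stabilizable on the hyperplane $\tilde H_3=0$. Suppose also that $\mathbf A\boldsymbol\zeta+\mathbf B\boldsymbol\nu=\mathbf 0$ has a solution with unit yaw rate and $v_*H_1'H_3'>0$. Then a linear feedback makes $\mathbf x_*$ locally asymptotically stable.*

*Proof.* Let $\mathbf K_{\rm c}$ be a stabilizing gain on the hyperplane. With $\tilde{\mathbf x}=\mathbf x-\mathbf x_*$, apply

$$\mathbf u=\mathbf u_*+\sigma\boldsymbol\nu+\mathbf K_{\rm c}(\tilde{\mathbf x}-\sigma\boldsymbol\zeta),\qquad\sigma=\nabla H_3(\mathbf x_*)\,\tilde{\mathbf x}/H_3' .$$

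The closed loop has a simple zero root with eigenvector $\boldsymbol\zeta$, and its other roots are stable. Since $\boldsymbol\zeta$ has nonzero yaw rate, $\mathbf x_*$ is the only nearby equilibrium with $\omega=0$. Theorem 2(b) applies with $\ell=0$. ∎

For example, equip the monocycle with a drive motor and with the actuated axle mass $m_0$ of [5], at position $r$. Include $m_0$ in the parameters, and allow any positive $h\ne R$. The right-hand side of the first equation in (5) becomes $m_0(R\ddot r-gr)$. On $\tilde H_3=0$, eliminating the two inputs leaves, in the Laplace domain,

$$\Delta_{\rm m}(\lambda)\,\vartheta=I_3m_0(R\lambda^2-g)\,r,\qquad
\Big(\frac S{v_*}+Mh\Big)\lambda\tilde v+\big(c_0\lambda^2+Mg(R-h)\big)\beta=0,$$

where $c_0$ is a constant. The uncontrollable modes are the common roots of the two polynomials in each equation. Thus, stabilizability holds if $\Delta_{\rm m}(\sqrt{g/R})\ne0$.

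The tilt $\vartheta'$ in $\boldsymbol\zeta$ can be chosen freely by offsetting the mass, and $H_1'=D$, $H_3'=I_3+S\vartheta'$. So Corollary 2 applies at every such speed, provided $D\neq0$.

## V. Conclusion

A sum rule was derived for conservative knife-edge unicycles with arbitrary holonomic mechanisms and balanced spinning parts. It implies that a nondegenerate straight rolling can be stable only if its spectrum is purely imaginary. Exponentially decaying wobble, which a conservative bicycle achieves, thus comes at the price of instability on one wheel. Recovery was shown to be possible with a damper or with feedback, for a suitably skewed frame, but it is typically algebraic in time and follows a spiral.

Theorem 1 does not decide degenerate cases, or stability when the spectrum is purely imaginary and $H_1(\mathbf x_*)=0$. Crowned tires, unbalanced wheels, slip and pivoting friction are also not covered. Since the cubic drift is slow, its competition with contact torques deserves further study.

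## Appendix A: Model Derivation for the Conservative Unicycle

Split the Lagrangian as $L+\frac12M(w_1^2+w_2^2)$. The part $L$ contains the kinetic energy relative to C, the term $\frac12M\dot h^2$, and the potentials. It does not involve the horizontal motion of C.

The rotor angles are cyclic and absent from the constraint (2), so their momenta are conserved. Fix these momenta and let $L(\mathbf q,\dot{\mathbf q},\omega,v)$ denote the resulting Routhian. Then $\partial L/\partial\omega=H_3$, and d'Alembert's principle with (2) gives

$$\begin{aligned}
&\frac{\mathrm d}{\mathrm dt}\frac{\partial L}{\partial\dot{\mathbf q}}-\frac{\partial L}{\partial\mathbf q}+F_1\nabla\xi+F_2\nabla\eta=\mathbf 0,\\
&\frac{\mathrm d}{\mathrm dt}\frac{\partial L}{\partial\omega}+\xi F_2-\eta F_1=0,\qquad
\frac{\mathrm d}{\mathrm dt}\frac{\partial L}{\partial v}+F_1=0 .
\end{aligned}\tag{15}$$

Put $\mathbf a_0=\nabla\xi(\mathbf 0)$. By (2)–(4),

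$$\tilde F_1=M(\dot v+\mathbf a_0^{\mathsf T}\ddot{\mathbf q}),\qquad\tilde F_2=M(\mathbf a^{\mathsf T}\ddot{\mathbf q}+v_*\omega),$$

while $\xi F_2-\eta F_1$ is of second order. Define

$$L_2=(\text{quadratic part of }L)+\tfrac12M(\tilde v+\mathbf a_0^{\mathsf T}\dot{\mathbf q})^2+\tfrac12M(\mathbf a^{\mathsf T}\dot{\mathbf q})^2 .$$

The linearization of (15) consists of the Euler–Lagrange equations of $L_2$, with the single extra term $Mv_*\omega\,\mathbf a$ in the $\mathbf q$-equation.

The energy is

$$E=\dot{\mathbf q}^{\mathsf T}L_{\dot{\mathbf q}}+\omega L_\omega+vL_v-L+\tfrac12M(w_1^2+w_2^2).$$

Since $L_{\mathbf q}=\mathbf 0$ at $\mathbf x_*$, its linear part is $\tilde E=v_*\,\partial L_2/\partial\tilde v$. The velocity Hessian of $L_2$ is a Schur complement of that of the kinetic energy, so it is positive definite. As $v_*\neq0$, the implicit function theorem determines $v$ on $\Sigma$, and the tangent space of $\Sigma$ is $\partial L_2/\partial\tilde v=0$.

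Eliminating $\tilde v$ by this stationarity condition preserves the other first derivatives of $L_2$, as well as the positivity of the velocity Hessian. The result is a quadratic form

$$\tfrac12\dot{\mathbf q}^{\mathsf T}\mathbf N\dot{\mathbf q}+\omega\,\mathbf b^{\mathsf T}\dot{\mathbf q}+\tfrac12J\omega^2+\omega\,\mathbf c^{\mathsf T}\mathbf q+\dot{\mathbf q}^{\mathsf T}\boldsymbol\Gamma\mathbf q-\tfrac12\mathbf q^{\mathsf T}\mathbf K\mathbf q .$$

This gives (8), with $\mathbf G=\boldsymbol\Gamma-\boldsymbol\Gamma^{\mathsf T}$.

To prove (9), note that the virtual displacement $\delta\vartheta$ is a rigid rotation about the axis $\mathbf e_x$ through P, and it leaves $U$ unchanged. The $\vartheta$-component of the left-hand side of (15) is therefore the moment

$$\mathbf e_x\cdot(\dot{\mathbf H}+\omega\mathbf e_z\times\mathbf H+\mathbf d\times\mathbf F)=\dot H_1-\omega H_2+\eta F_3-hF_2,$$

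with $\mathbf F$ defined by the first formula in (3). This identity holds along every rolling path with the given rotor momenta, whether or not the path is a solution. Linearizing and eliminating $\tilde v$ as above, we get, for arbitrary functions $\mathbf q(t)$ and $\omega(t)$,

$$\begin{aligned}
&\mathbf e^{\mathsf T}\big[\mathbf N\ddot{\mathbf q}+\mathbf G\dot{\mathbf q}+\mathbf K\mathbf q+\mathbf b\dot\omega+(Mv_*\mathbf a-\mathbf c)\omega\big]\\
&\qquad=\frac{\mathrm d\tilde H_1}{\mathrm dt}-H_{2*}\omega+Mg\,\mathbf a^{\mathsf T}\mathbf q-Mh_*(\mathbf a^{\mathsf T}\ddot{\mathbf q}+v_*\omega).
\end{aligned}$$

Here $\tilde H_1$ is linear in $(\mathbf q,\dot{\mathbf q},\omega)$. Comparing the coefficients of $\mathbf q$ gives the first relation in (9). Comparing those of $\dot{\mathbf q}$ and $\dot\omega$ gives the second.

## Appendix B: Instability of the Conservative Unicycle

We work on $\Sigma$, with $\mathbf x=(\omega,\mathbf y)$, $\mathbf x_*=\mathbf 0$, $f=(f_0,f_\perp)$ and $\mathbf A=f'(\mathbf 0)$. Imaginary roots may be present, so the center manifold need not be one-dimensional. Instead of using it, we construct an invariant arc.

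*Step 1: Formal arc.* We seek formal series

$$\mathbf X=\boldsymbol\zeta\omega+\sum_{k\ge2}\mathbf X_k\omega^k,\qquad r=\sum_{k\ge2}r_k\omega^k$$

with $f(\mathbf X)=r\,\mathrm d\mathbf X/\mathrm d\omega$, where each $\mathbf X_k$ has zero $\omega$-component. At order $k$, this prescribes $r_k\boldsymbol\zeta-\mathbf A\mathbf X_k$ in terms of lower-order coefficients. The equation is uniquely solvable, because zero is a simple root and $\boldsymbol\zeta$ has unit yaw rate.

By Borel's lemma, there is a smooth curve $\mathbf X(\omega)=(\omega,\mathbf Y(\omega))$ with this Taylor series. Put $r(\omega)=f_0(\mathbf X(\omega))$. Then $f(\mathbf X)-r\,\mathrm d\mathbf X/\mathrm d\omega$ vanishes to all orders at zero.

Evaluate (7) on this curve. Since $r=O(\omega^2)$, and $\xi=O(\omega)$ by (4),

$$\big(gH_3'+O(\omega)\big)\,r=-\omega^2\big(v_*+O(\omega)\big)\big(H_1(\mathbf x_*)+H_1'\omega\big)+O(\omega^4).$$

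If $H_1(\mathbf x_*)\ne0$, then $r_2\ne0$. Otherwise $r_2=0$ and $r_3=\tau$.

*Step 2: True arc.* Suppose $r=r_k\omega^k+\dots$ with $r_k\neq0$. We show that, for large $N$, there is an invariant arc $\mathbf y=\mathbf Y(\omega)+O(\omega^N)$ over some interval $0<\omega\le\delta$. Negative $\omega$ is treated in the same way. Results of this kind are due to Kuznetsov [13]; a proof is included for completeness.

Set $\mathbf y=\mathbf Y+\mathbf z$. For $|\mathbf z|\le\omega^{k+1}$ we have $f_0=r_k\omega^k(1+O(\omega))$, and orbits satisfy

$$\frac{\mathrm d\mathbf z}{\mathrm d\omega}=\frac{f_\perp}{f_0}-\frac{\mathrm d\mathbf Y}{\mathrm d\omega}=\Phi_0(\omega)+\Phi_1(\omega)\mathbf z+\Phi_2(\omega,\mathbf z). \tag{16}$$

Here $\Phi_0$ vanishes to all orders and $\omega^{2k}\Phi_1$ is smooth. The remainder $\Phi_2$ vanishes to second order in $\mathbf z$, and its second $\mathbf z$-derivatives are $O(\omega^{-3k})$. Let $\mathcal X_N$ be the space of continuous functions on $(0,\delta]$ with finite norm $\sup\omega^{-N}|\mathbf z|$.

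We use the Hukuhara–Turrittin theorem [16, §19]. It states that a linear system with formal Laurent coefficients can be transformed, by an invertible formal Laurent series in some root $\omega^{1/d}$, into one with matrix $\boldsymbol\Lambda+\mathbf C/\omega$. Here $\mathbf C$ is constant, and $\boldsymbol\Lambda$ is diagonal and polynomial in $\omega^{-1/d}$. A sufficiently long truncation $\mathbf T$ of the transformation therefore turns $\Phi_1$ into $\boldsymbol\Lambda+O(1/\omega)$.

For each diagonal entry, $\omega\operatorname{Re}\Lambda_j$ is either bounded above by a constant $C\ge0$ or tends to $+\infty$ as $\omega\to0^+$. We solve $\mathrm dz/\mathrm d\omega-\Lambda_jz=\phi$, with $|\phi|\le\omega^{N-1}$ and $N>C$, as follows.

- In the first case, integrate from $0$. This gives $|z|\le\int_0^\omega(\omega/s)^Cs^{N-1}\mathrm ds=\omega^N/(N-C)$.
- In the second case, shrink $\delta$ until $\omega\operatorname{Re}\Lambda_j\ge2N$, and integrate from $\delta$. This gives $|z|\le\int_\omega^\delta(\omega/s)^{2N}s^{N-1}\mathrm ds\le\omega^N/N$.

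For large $N$, a Neumann series absorbs the $O(1/\omega)$ term. Multiplication by $\mathbf T^{\pm1}$ loses only a fixed power of $\omega$. Hence $\mathrm d/\mathrm d\omega-\Phi_1$ has a right inverse $\mathcal G:\mathcal X_{N+l}\to\mathcal X_N$, with $l$ independent of $N$, whose norm is bounded uniformly for small $\delta$. Since $\Phi_1$ is real, we may take $\mathcal G$ real by passing to real parts.

Choose $N>3k+l$. On the unit ball of $\mathcal X_N$, the map $\mathbf z\mapsto\mathcal G(\Phi_0+\Phi_2(\cdot,\mathbf z))$ has size and Lipschitz constant $O(\delta^{N-3k-l})$. It is a contraction for small $\delta$, and its fixed point solves (16). On the resulting arc,

$$\dot\omega=r_k\omega^k(1+O(\omega)),\qquad\dot{\mathbf x}=O(\omega^k).$$

*Step 3: Proof of Theorem 1.* In case (b), $k=2$, and $|\omega|$ increases on one of the two arcs. That arc is a nonconstant motion tending to $\mathbf x_*$ as $t\to-\infty$, so $\mathbf x_*$ is unstable. In case (c), $k=3$ and $r_3=\tau$, so both arcs satisfy (12).

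For (a), a root with positive real part implies instability by Lyapunov's linearization theorem. Otherwise all real parts are nonpositive and at least one is negative. Then (11) gives

$$\tau=\sum_j\frac{-\operatorname{Re}\lambda_j}{|\lambda_j|^2}>0,$$

and either (b) or (c) provides a motion that emerges from $\mathbf x_*$. ∎

## Appendix C: Stability of the Damped or Controlled Unicycle

By (B2), there is a local $C^4$ center manifold of dimension $\ell+1$, and $\mathbf x_*$ is stable if and only if it is stable within this manifold [17]. In the stable case, the stable foliation defines a $C^1$ retraction $\pi$ onto the manifold, such that the motions through $\mathbf x$ and $\pi(\mathbf x)$ approach each other exponentially [18].

By (B3), $(\omega,\mathbf E)$ are coordinates on the center manifold. There, (B1) gives $|\dot{\mathbf x}|\le C|\dot\omega|+C|\dot{\mathbf x}|^2$. Near $\mathbf x_*$, it follows that $\dot{\mathbf x}=O(|\dot\omega|)$ and $\dot{\mathbf E}=O(\dot\omega^2)$. Thus (7) becomes

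$$\big(g\,\partial_\omega H_3+O(|\omega|+|\dot\omega|)\big)\,\dot\omega=-\omega^2w_1H_1-\omega^3\xi H_2 .$$

The bracket is close to $gH_3'\ne0$, so $\dot\omega=O(\omega^2)$. Every point with $\omega=0$ is therefore a straight rolling. At these points $\xi=0$ by (4), and $H_1=0$ by (B3). Hence $\xi=O(\omega)$ and $H_1=\omega\,\partial_\omega H_1(0,\mathbf E)+O(\omega^2)$, which yields

$$\dot\omega=\tau(\mathbf E)\,\omega^3+O(\omega^4),\qquad\dot{\mathbf E}=O(\omega^6),\qquad
\tau(\mathbf E)=-\frac{v\,\partial_\omega H_1}{g\,\partial_\omega H_3}\bigg|_{\omega=0}.$$

The function $\tau(\mathbf E)$ is continuous and equals $\tau$ at $\mathbf x_*$. For $\tau\ne0$, nonconstant motions satisfy $\mathrm d\mathbf E/\mathrm d\omega=O(\omega^3)$.

If $\tau>0$, then $|\omega|$ grows from any small nonzero value to a fixed size, which proves (a). If $\tau<0$, then $|\omega|$ decreases to zero, while $\mathbf E$ converges and changes by only $O(\omega(0)^4)$. This proves stability and convergence, and it gives (12) on the manifold whenever $\omega(0)\neq0$.

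Since $\omega$ decays only algebraically, exponentially small errors do not affect (12). So (12) holds for all nearby initial states off the hypersurface $\omega\circ\pi=0$. ∎

## Appendix D: Stability of the Damped Monocycle

Let $\boldsymbol\gamma$ and $\boldsymbol\varpi$ be the angular velocities of the ball and the frame. The ball and the total energy obey

$$I_{\rm b}(\dot{\boldsymbol\gamma}+\omega\mathbf e_z\times\boldsymbol\gamma)=\kappa(\boldsymbol\varpi-\boldsymbol\gamma),\qquad\dot E=-\kappa|\boldsymbol\varpi-\boldsymbol\gamma|^2 .$$

The vector $\boldsymbol\varpi-\omega\mathbf e_z$ is linear in $\dot\vartheta$ and $\dot\beta$, so it is $O(|\dot{\mathbf x}|)$. The same bound holds for $\boldsymbol\gamma-\omega\mathbf e_z$, because

$$(\kappa+I_{\rm b}\,\omega\,\mathbf e_z\times)(\boldsymbol\gamma-\omega\mathbf e_z)=\kappa(\boldsymbol\varpi-\omega\mathbf e_z)-I_{\rm b}\dot{\boldsymbol\gamma}.$$

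Hence $\dot E=O(|\dot{\mathbf x}|^2)$. The linear part $\tilde E$ involves only $\tilde v$ and $\dot\beta$, with a nonzero coefficient of $\tilde v$. It is independent of $\tilde H_3=D\dot\vartheta+I_3\omega+I_{\rm b}\gamma_3+S\vartheta$. This gives (B1) with $\ell=1$.

In the linearization, the right-hand sides of the two equations (5) and of the swing equation become $-I_{\rm b}\dot\gamma_1$, $-I_{\rm b}\dot\gamma_3$ and $-I_{\rm b}\dot\gamma_2$, respectively, where

$$I_{\rm b}\dot{\boldsymbol\gamma}=\kappa\big((\dot\vartheta,\dot\beta,\omega)-\boldsymbol\gamma\big).$$

First take $D=0$, and restrict to the invariant subspace $\tilde E=\tilde H_3=0$. With $\mu=(S+Mhv_*)/S$, define

$$V=I_1\dot\vartheta^2+I_{\rm b}\gamma_1^2+\mu(I_3\omega^2+I_{\rm b}\gamma_3^2)-Mgh\vartheta^2+I_\beta\dot\beta^2+I_{\rm b}\gamma_2^2+Mg(R-h)\beta^2 .$$

On this subspace, the Cauchy–Schwarz inequality gives $I_3\omega^2+I_{\rm b}\gamma_3^2\ge S^2\vartheta^2/(I_3+I_{\rm b})$. The speed condition of Corollary 1 thus makes $V$ positive definite. Moreover,

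$$\dot V=-2\kappa\big[(\dot\vartheta-\gamma_1)^2+(\dot\beta-\gamma_2)^2+\mu(\omega-\gamma_3)^2\big].$$

If $\dot V\equiv0$, then $\boldsymbol\gamma=(\dot\vartheta,\dot\beta,\omega)$ is constant, and boundedness forces $\dot\vartheta=\dot\beta=0$. The equations reduce to

$$\beta=0,\qquad(S+Mhv_*)\omega+Mgh\vartheta=0,\qquad(I_3+I_{\rm b})\omega+S\vartheta=0,$$

whose only solution is zero. By LaSalle's principle, all roots on the subspace have negative real parts. This persists for small $|D|$, which proves (B2).

The null vector $\boldsymbol\zeta$ has $\omega=\gamma_3=1$ and $\vartheta=-(S+Mhv_*)/(Mgh)$, and its other components vanish. Only the wheel spins in straight rolling, so (B3) holds. Finally,

$$H_1'=D,\qquad H_3'=I_3+I_{\rm b}-\frac{S(S+Mhv_*)}{Mgh},$$

which gives (14). ∎
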